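\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\def\Z{\mathbb{Z}}

\begin{document}

\title{\bf On Column Sum Optimization: One Proof for Both Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In {\em column sum optimization} the row sums of a $(0,1)$-matrix are fixed, each column has a cost
depending on its sum, and the total cost is to be minimized. Onn proved, by two different
constructions, that this takes polynomial time if the cost functions coincide or if the row sums are
bounded. We obtain both results from one short argument which uses neither the Gale--Ryser
theorem nor network flows. It solves the $m\times n$ problem in $O(q^bm^3n^2)$ operations,
where $q$ is the number of distinct cost functions and $b$ is the largest row sum.
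\end{abstract}

\section{Introduction}

Write $[n]$ for $\{1,\dots,n\}$ and $c_j(A)$ for the sum of the $j$th column of a matrix $A$.
This note concerns a problem introduced by Onn \cite{Onn}.

\vskip.2cm\noindent{\bf Column Sum Optimization.}
The input consists of positive integers $m,n$, numbers $r_1,\dots,r_m\in[n]$, and the value tables of
functions $f_1,\dots,f_n:\{0,\dots,m\}\to\Z$. A matrix $A\in\{0,1\}^{m\times n}$ is {\em feasible}
if its $i$th row has sum $r_i$ for every $i$. Find a feasible matrix of least
{\em cost} $\sum_{j=1}^n f_j(c_j(A))$.

\vskip.2cm
As an example, take $m=n=4$ and row sums $(2,2,2,1)$, and let $f_3(x)=x$ and
$f_j(x)=(x-2)^2(x-3)^2$ for $j\neq3$. The matrix below has column sums $(3,2,0,2)$
and cost $0$, so it is optimal:
$$\begin{pmatrix}
0&1&0&1\\
1&0&0&1\\
1&1&0&0\\
1&0&0&0
\end{pmatrix}.$$

The two numbered statements below form the main theorem of \cite{Onn}.
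We derive them from a single bound.

\begin{theorem}\label{main}
Let $b:=\max_i r_i$ and let $q$ be the number of distinct functions among $f_1,\dots,f_n$.
An optimal matrix can be found in $O(q^bm^3n^2)$ arithmetic operations on numbers of polynomial
length. In particular, column sum optimization takes polynomial time in each of these cases:
\begin{enumerate}
\item $f_1=\cdots=f_n$, and the row sums are arbitrary;
\item the row sums are at most a fixed constant, and the functions are arbitrary.
\end{enumerate}
\end{theorem}

The proof in \cite{Onn} quotes the Gale--Ryser theorem \cite{Gal,Rys} to describe the possible column
sums, and quotes the Gale--Ryser algorithm or maximum flows to recover a matrix. It then builds
a separate shortest path problem for each part. The one for Part 2 carries along the $b$ largest
column sums seen so far, in states with $b+3$ coordinates. Our simplification is to place the $b$
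largest columns first, for which it is enough to guess their functions. This makes the second
construction unnecessary: one recursion with three indices serves both parts. The same ordering
of the columns lets us build the matrix directly, by moving ones along rows, so no outside result is needed.

Several ingredients are known. For $b=n$ our recursion is Onn's construction for Part 1, and the
observation that only the $b$ largest column sums need to be tested is also from \cite{Onn}.
Moving ones within the rows of a left-justified matrix goes back to Ryser \cite{Rys}, and
Lemma \ref{move} adapts Krause's proof of the Gale--Ryser theorem \cite{Kra} to partly sorted tuples.
Guessing a few largest items is the standard device of partial enumeration.

\vskip.2cm
Among related results, the case of equal row sums was solved earlier by Deza, Levin, Meesum and Onn
\cite{DLMO}, by a recursion over partial sums. In the broader {\em line sum optimization problem}
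the rows also carry cost functions. Kouteck\'y and Onn \cite{KO} solved it for identical row functions
and identical column functions. This gives another proof of Part 1, which again quotes the Gale--Ryser
theorem and has states with seven coordinates. The general line sum problem, conjectured in \cite{Onn}
to be polynomial, has since been shown to be NP-hard \cite{Hard}.

\section{Proof}

Let $L$ be the feasible matrix whose $i$th row has its ones in the first $r_i$ positions.
Only the first $b$ columns of $L$ are nonzero. For $k\in[n]$, the first $k$ columns of $L$ contain
$$D_k\ :=\ \sum_{i=1}^m\min\{r_i,k\}\ \leq\ mn$$
ones. Call a tuple $c\in\{0,\dots,m\}^n$ {\em admissible} if
\begin{gather}
c_1\geq\cdots\geq c_b\,,\quad\text{and}\quad c_b\geq c_k\ \text{ for all }k>b\,,\label{order}\\
c_1+\cdots+c_k\leq D_k\ \text{ for all }k\in[n]\,,\quad\text{with equality for }k=n\,,\label{prefix}
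\end{gather}
and let its cost be $\sum_j f_j(c_j)$. The column sums of every feasible matrix satisfy
\eqref{prefix}, since row $i$ has at most $\min\{r_i,k\}$ ones in the first $k$ columns
and $r_i$ ones in all.

In the example above, $b=2$ and $(D_1,\dots,D_4)=(4,7,7,7)$. The tuple $(3,2,0,2)$ is admissible
although it is not sorted, and the displayed matrix arises from $L$ by moving two ones into the
last column. Such moves always suffice.

\begin{lemma}\label{move}
Given an admissible tuple $c$, a feasible matrix with column sums $c$
can be found in $O(mn(m+n))$ operations.
\end{lemma}

\begin{proof}
Start with $A=L$. Say that column $j$ has a {\em surplus} if $c_j(A)>c_j$ and a {\em deficit} if
$c_j(A)<c_j$. For $k=1,\dots,n$ in turn, as long as column $k$ has a deficit, move a one into it,
along a row, from a column $j<k$ with a surplus. These moves preserve the row sums
and never create a surplus or a deficit.

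The required move always exists. All moves so far were within the first $k$ columns, so these
still contain $D_k\geq c_1+\cdots+c_k$ ones. As column $k$ has a deficit, some column $j<k$ has a
surplus. It already had one in $L$, so $j\leq b$. By \eqref{order},
$$c_j(A)\ >\ c_j\ \geq\ c_k\ >\ c_k(A)\,,$$
and therefore some row has a one in column $j$ and a zero in column $k$.

After at most $mn$ moves, each found in $O(m+n)$ operations, no deficit remains.
Since $A$ contains $D_n=\sum_j c_j$ ones, no surplus remains either.
\end{proof}

\begin{lemma}\label{table}
An admissible tuple of least cost can be found in $O(m^3n^2)$ operations.
\end{lemma}

\begin{proof}
Choose the entries from left to right. Once $c_1,\dots,c_{k-1}$ are chosen, the conditions on
$c_k,\dots,c_n$ depend only on the sum $s=c_1+\cdots+c_{k-1}$ and on the upper bound
$t=c_{\min\{k-1,b\}}$ imposed by \eqref{order}, where $c_0:=m$. So the least cost $F_k(s,t)$
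of the remaining entries $c_k,\dots,c_n$ satisfies
$$F_k(s,t)\ =\min_{0\leq x\leq\min\{t,\,D_k-s\}}\bigl(f_k(x)+F_{k+1}(s+x,t')\bigr)\,,
\qquad t':=\begin{cases}x&\text{if }k\leq b,\\ t&\text{if }k>b.\end{cases}$$
Here an empty minimum is $\infty$, and $F_{n+1}(s,t)$ is $0$ if $s=D_n$ and $\infty$ otherwise.
Tabulate these values for $k=n,\dots,1$ and all integers $0\leq s\leq D_n$ and $0\leq t\leq m$.
There are $O(m^2n^2)$ of them, each taking $O(m)$ operations. The least cost is $F_1(0,m)$, which is
finite because the column sums of $L$ are admissible. Following the minimizing choices of $x$
gives a tuple attaining it.
\end{proof}

It remains to put the right columns first.

\begin{proof}[Proof of Theorem \ref{main}]
Reordering the columns together with their functions changes neither feasibility nor cost.
For any ordering, Lemmas \ref{table} and \ref{move} produce a feasible matrix whose cost is the least
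cost of an admissible tuple; call this the {\em value} of the ordering. Some ordering has
the optimal cost as its value: take one which makes the column sums of an optimal matrix nonincreasing,
since these sums then satisfy both \eqref{order} and \eqref{prefix}.

Permuting the last $n-b$ entries of a tuple preserves admissibility. This is clear for \eqref{order},
and it holds for \eqref{prefix} because $D_k=D_n$ for $k\geq b$. So the order of the last $n-b$ functions
does not matter, and the value of an ordering depends only on the list of its first $b$ functions.

Identify the $q$ distinct functions, using $O(mn^2)$ comparisons, and go through the $q^b$ lists of $b$ of them,
with repetitions allowed. Skip a list if it uses some function more often than the input does.
Otherwise, apply the two lemmas to one ordering which begins with that list. The cheapest matrix
found, with its columns returned to their original places, is optimal. This takes $O(q^bm^3n^2)$
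operations, and each finite cost computed is a sum of at most $n$ input values, so it has polynomial length.

\vskip.2cm
{\em Part 1.} Here $q=1$, so the bound is $O(m^3n^2)$ for every $b$.

\vskip.2cm
{\em Part 2.} Since $q\leq n$, the bound is $O(m^3n^{b+2})$, which is polynomial for bounded $b$.
\end{proof}

\end{document}
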